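\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ltl}{\mathsf{LTL}}
\newcommand{\atm}{\mathsf{Atm}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\sep}{\mathbin{/\!\!/}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\branch}{\mathcal{B}}
\newcommand{\af}{\mathsf{f}}
\newcommand{\au}{\mathsf{u}}
\newcommand{\an}{\mathsf{a}}
\newcommand{\UL}{\U\mathsf{L}}
\newcommand{\UR}{\U\mathsf{R}}
\newcommand{\size}[1]{\lVert#1\rVert}
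\newcommand{\core}{\mathsf{core}}
\newcommand{\unf}{\mathsf{unf}}
\newcommand{\prog}{\mathsf{prog}}
\newcommand{\sts}{\bar\sigma}
\newcommand{\infr}[3]{\dfrac{#2}{#3}\;#1}

\title{Non-Wellfounded and Cyclic Proofs for LTL:\\
A Short Proof of the Linear Nested Sequent Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyon and Zenger proved a syntactic correspondence between two linear nested
sequent calculi for linear temporal logic ($\ltl$): a non-wellfounded proof
with the \emph{saturation recurrence property} can be pruned to a cyclic proof,
and a cyclic proof can be unraveled into a non-wellfounded proof with that
property. We give a short, self-contained proof of this correspondence. The
simplification lies in unraveling. A bud and its companion become equal once
their inert prefixes are deleted, so the infinite proof can be written down in
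a single recursion. Its global correctness follows by counting unfocused
sequents and progress steps, with no analysis of how cycles are nested. We also
include direct proofs of soundness and completeness, which the correspondence
does not depend on.
\end{abstract}

\section{Introduction}

Temporal logics can assert that something eventually happens, and a calculus
without an induction rule needs some other means of using such assertions.
\emph{Non-wellfounded proofs} admit infinite branches, provided that each of
them postpones an eventuality forever and therefore cannot be followed by a
counter-model. \emph{Cyclic proofs} are their finite counterparts: a leaf,
called a \emph{bud}, may be justified by a node beneath it, called its
\emph{companion} (see, e.g.,~\cite{Bro06}). With Gentzen sequents, a bud can be
required to repeat its companion exactly, and one passes between the two kinds
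of proof by pruning branches and by copying subtrees.

\emph{Linear nested sequents}~\cite{Lel15,Mas92} are finite lists of Gentzen
sequents. Lyon and Zenger~\cite{LZ,LZfull} used them to obtain non-wellfounded
and cyclic calculi for linear temporal logic ($\ltl$)~\cite{Pnu77}. In these
calculi the lists grow along infinite branches. A bud is longer than its
companion, so the subtree above the companion cannot be copied as it stands.
Nevertheless, both transformations exist. Every non-wellfounded proof with the
\emph{saturation recurrence property} (SRP) can be turned into a cyclic proof
(\emph{cycle recognition}, \cite[Theorem~4.3]{LZ}), and every cyclic proof can
be turned into a non-wellfounded proof with the SRP (\emph{unraveling},
\cite[Theorem~4.14]{LZ}).

Most of the work in~\cite{LZ} goes into unraveling. A Shifting Lemma produces
strictly isomorphic copies of cyclic proofs. These are pasted above the buds of
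minimal companions to form an infinite sequence of cyclic proofs, and the
branches of the limit are matched with looping paths of the original. Progress
is then derived from a dependency order on the buds that a looping path visits
infinitely often.

The purpose of this paper is to prove the same two theorems without these
constructions. Two observations suffice. First, the leading components of a
sequent to which no rule applies can be ignored. What remains, the \emph{core},
determines the possible inferences, and a bud has the same core as its
companion. Second, one can count the unfocused sequents and the progress steps
on the way from the root to a node. A bud agrees with its companion in the first
count and exceeds it in the second. Along an infinite branch of the unraveling,
the first count therefore stays bounded and the second does not, and this is
exactly the progress condition.

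\smallskip\noindent
\textbf{Related Work.}
The calculi and the statements of our theorems are due to Lyon and Zenger. Our
treatment of cycle recognition is their pigeonhole argument, with a more direct
reason for the growth of sequents. Our Lemma~\ref{lem:replay} isolates the
one-step fact that underlies their Shifting Lemma. In subsequent work on
Grzegorczyk logics, Lyon~\cite{Lyo26} unravels cyclic nested sequent proofs by
lifting derivations rule by rule along homomorphisms, and obtains progress from
the order in which components are created. Our construction also proceeds rule
by rule, but equality of cores takes the place of homomorphisms. For Gentzen
sequents with a focus, Marti and Venema~\cite[Section~3.2]{MV21} prove the
analogous correspondence, verifying progress by locating a suitable bud for each
infinite path. The counting argument that we use instead is an instance of the
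classical decomposition of a walk into a tree path and fundamental cycles
(cf.~\cite[Section~2.3.4.1]{Knu97}). Finally, the use of a focus for $\ltl$, and
the fair choice of focus in our completeness proof, go back to the games of
Lange and Stirling~\cite{LS01}; see also~\cite{BL08}.

\smallskip\noindent
\textbf{Outline of Paper.}
Section~\ref{sec:prelims} recalls $\ltl$. Section~\ref{sec:calculi} presents the
two calculi and proves the non-wellfounded one sound and complete.
Section~\ref{sec:correspondence} proves the correspondence, and
Section~\ref{sec:conclusion} concludes. A reader interested only in the
correspondence may skip Sections~\ref{sec:prelims} and~\ref{sec:sc}, apart from
the definition of formulae. The only outside result that we use is K\H{o}nig's
lemma: an infinite, finitely branching tree has an infinite branch.

\section{Logical Preliminaries: Linear Temporal Logic}\label{sec:prelims}

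Fix a denumerable set $\atm$ of atoms. \emph{Formulae} are given by
\[
A,B ::= p \mid \bot \mid (A\to B) \mid \X A \mid (A\U B) \qquad (p\in\atm),
\]
and those other than atoms and $\bot$ are \emph{complex}.

\begin{definition}
A \emph{state sequence} is a sequence $\sts=(\sigma_0,\sigma_1,\ldots)$ of
subsets of $\atm$. Relative to $\sts$, an atom $p$ \emph{holds at}
$i\in\mathbb{N}$ iff $p\in\sigma_i$, and $\bot$ and $\to$ are read classically
at each $i$. The formula $\X A$ holds at $i$ iff $A$ holds at $i+1$. The formula
$A\U B$ holds at $i$ iff, for some $j\ge i$, $B$ holds at $j$ and $A$ holds at
every $n$ with $i\le n<j$.
\end{definition}

Thus $A\U B$ holds at $i$ iff either $B$ holds at $i$, or $A$ holds at $i$ and
$A\U B$ holds at $i+1$. We refer to this as \emph{unfolding}.

\section{Linear Nested Sequents}\label{sec:calculi}

We recall the calculi of~\cite{LZ}. Each formula in a sequent carries an
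annotation, either $\af$ (\emph{in focus}) or $\au$ (\emph{unfocused}); the
latter is usually left unwritten. A \emph{linear nested sequent} (LNS) is a
non-empty list
\[
\cG \;=\; \Gamma_0\vdash\Delta_0\sep\cdots\sep\Gamma_n\vdash\Delta_n
\]
in which the \emph{antecedents} $\Gamma_i$ and \emph{consequents} $\Delta_i$ are
finite sets of annotated formulae. At most one formula occurrence in the whole
list is in focus, and it must be an until-formula in an antecedent. If there is
one, $\cG$ is \emph{focused}, and otherwise \emph{unfocused}. We call
$\Gamma_i\vdash\Delta_i$ the \emph{component} at \emph{position} $i$. The last
component is the \emph{end component}, the others are \emph{interior}, and the
\emph{length} of $\cG$ is $\size{\cG}:=n+1$. A state sequence \emph{refutes}
$\cG$ if, for every $i\le n$, all formulae of $\Gamma_i$ hold at $i$ and all
formulae of $\Delta_i$ fail at $i$. An LNS is \emph{valid} if no state sequence
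refutes it.

\begin{figure}[t]
\hrule
\small
\begin{gather*}
\infr{\mathsf{id}}{}{\cG\sep\Gamma,p\vdash p,\Delta\sep\cH}
\qquad
\infr{\bot\mathsf{L}}{}{\cG\sep\Gamma,\bot\vdash\Delta\sep\cH}
\\[1.5ex]
\infr{\au}{\cG\sep\Gamma,A\U B^{\au}\vdash\Delta\sep\cH}
          {\cG\sep\Gamma,A\U B^{\af}\vdash\Delta\sep\cH}
\qquad
\infr{\af}{\cG\sep\Gamma,A\U B^{\af}\vdash\Delta\sep\cH}
          {\cG\sep\Gamma,A\U B^{\au}\vdash\Delta\sep\cH}
\\[1.5ex]
\infr{{\to}\mathsf{L}}
     {\cG\sep\Gamma,B\vdash\Delta\sep\cH\qquad\cG\sep\Gamma\vdash A,\Delta\sep\cH}
     {\cG\sep\Gamma,A\to B\vdash\Delta\sep\cH}
\qquad
\infr{{\to}\mathsf{R}}{\cG\sep\Gamma,A\vdash B,\Delta\sep\cH}
     {\cG\sep\Gamma\vdash A\to B,\Delta\sep\cH}
\\[1.5ex]
\infr{\X\mathsf{L}_1}{\cG\sep\Gamma\vdash\Delta\sep\Sigma,A\vdash\Pi\sep\cH}
     {\cG\sep\Gamma,\X A\vdash\Delta\sep\Sigma\vdash\Pi\sep\cH}
\qquad
\infr{\X\mathsf{L}_2}{\cG\sep\Gamma\vdash\Delta\sep A\vdash{}}
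     {\cG\sep\Gamma,\X A\vdash\Delta}
\\[1.5ex]
\infr{\X\mathsf{R}_1}{\cG\sep\Gamma\vdash\Delta\sep\Sigma\vdash A,\Pi\sep\cH}
     {\cG\sep\Gamma\vdash\X A,\Delta\sep\Sigma\vdash\Pi\sep\cH}
\qquad
\infr{\X\mathsf{R}_2}{\cG\sep\Gamma\vdash\Delta\sep{}\vdash A}
     {\cG\sep\Gamma\vdash\X A,\Delta}
\\[1.5ex]
\infr{\UL_1}
     {\cG\sep\Gamma,B\vdash\Delta\sep\Sigma\vdash\Pi\sep\cH\qquad
      \cG\sep\Gamma,A\vdash\Delta\sep\Sigma,A\U B^{\an}\vdash\Pi\sep\cH}
     {\cG\sep\Gamma,A\U B^{\an}\vdash\Delta\sep\Sigma\vdash\Pi\sep\cH}
\\[1.5ex]
\infr{\UR_1}
     {\cG\sep\Gamma\vdash A,B,\Delta\sep\Sigma\vdash\Pi\sep\cH\qquad
      \cG\sep\Gamma\vdash B,\Delta\sep\Sigma\vdash A\U B,\Pi\sep\cH}
     {\cG\sep\Gamma\vdash A\U B,\Delta\sep\Sigma\vdash\Pi\sep\cH}
\\[1.5ex]
\infr{\UL_2}
     {\cG\sep\Gamma,B\vdash\Delta\qquad
      \cG\sep\Gamma,A\vdash\Delta\sep A\U B^{\an}\vdash{}}
     {\cG\sep\Gamma,A\U B^{\an}\vdash\Delta}
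\\[1.5ex]
\infr{\UR_2}
     {\cG\sep\Gamma\vdash A,B,\Delta\qquad
      \cG\sep\Gamma\vdash B,\Delta\sep{}\vdash A\U B}
     {\cG\sep\Gamma\vdash A\U B,\Delta}
\end{gather*}
\hrule
\caption{The rules of~\cite{LZ}. Here $\an\in\{\au,\af\}$, and the contexts
$\cG$ and $\cH$ may be empty.}\label{fig:rules}
\end{figure}

The rules are shown in Figure~\ref{fig:rules}. The conclusion and the premises
of an instance must be LNSs.\footnote{In~\cite{LZfull}, the set $\Gamma$ in
$\au$ and $\af$ is explicitly required to contain no formula in focus. Our
arguments hold with or without this requirement.} Conclusions of $\mathsf{id}$
and $\bot\mathsf{L}$ are \emph{initial}, and the rules for $\to$, $\X$ and $\U$
are \emph{logical}. A formula displayed in a conclusion is \emph{principal}, as
is its component. The list $\cG$ is the \emph{left context}, and the formulae in
$\cG,\cH,\Gamma,\Delta,\Sigma,\Pi$ are \emph{side formulae}. Since antecedents
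and consequents are sets, a principal formula may also be a side formula; an
instance in which it is not is \emph{succinct}. Disregarding annotations, every
formula in a premise is a subformula of a formula in the conclusion.

\smallskip\noindent
\textbf{Non-Wellfounded Proofs.}
A \emph{derivation} of $\cG$ is a possibly infinite tree of LNSs with root
$\cG$, in which every non-leaf node and its children form a specified rule
instance. We regard an initial leaf as the conclusion of an instance without
premises. Trees grow upward, and notions defined for LNSs are also applied to
the nodes that they label. A \emph{step} leads from a node to one of its
children. It is a \emph{progress step} if it leads to the right premise of
$\UL_1$ or $\UL_2$ and the principal formula is in focus. A path has a
\emph{continuous focus trace} if all of its nodes are focused. An infinite
branch is \emph{progressing} if it has a suffix with a continuous focus trace
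and infinitely many progress steps.

\begin{definition}
A \emph{non-wellfounded proof} is a derivation whose leaves are all initial and
whose infinite branches are all progressing.
\end{definition}

\begin{lemma}\label{lem:focus}
Along a path with a continuous focus trace, the formula in focus does not
change. Its position increases by one at each progress step and is unchanged at
every other step.
\end{lemma}

\begin{proof}
Consider one step, with $C$ in focus in the conclusion. If this occurrence is a
side formula, then it keeps its position in the premise. The step is then not a
progress step, as that would put a second occurrence in focus. Otherwise $C$ is
principal in $\au$, $\UL_1$ or $\UL_2$, and no side formula is in focus. The
only focused premises in this situation are the right premises of $\UL_1$ and
$\UL_2$, where $C$ is in focus one position further on.
\end{proof}

\noindent
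\textbf{Cyclic Proofs.}
An LNS is \emph{saturated} if it is not initial and none of its interior
components contains a complex formula.\footnote{This is the wording
of~\cite{LZfull}. In~\cite{LZ}, initial LNSs of length one are vacuously
saturated as well, which makes no difference. A bud has length at least two and
shares its end component with its companion, so neither is initial; and a
progressing branch has only finitely many nodes of length one.} A derivation has
the \emph{saturation recurrence property} (SRP) if each of its infinite branches
contains infinitely many saturated nodes.

\begin{definition}\label{def:cyclic}
Let $x$ be a node strictly below a node $y$. The pair $(x,y)$ is a \emph{cycle}
if
\begin{itemize}
\item[(C1)] $x$ and $y$ are saturated and have the same end component;
\item[(C2)] the path from $x$ to $y$ has a continuous focus trace;
\item[(C3)] this path contains a progress step;
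\item[(C4)] $\size{x}<\size{y}$.
\end{itemize}
A \emph{cyclic proof} $(\pi,L,c)$ of $\cG$ consists of a finite derivation $\pi$
of $\cG$, a set $L$ of leaves (the \emph{buds}), and a \emph{companion} $c(y)$
for each $y\in L$, such that each $(c(y),y)$ is a cycle and all leaves outside
$L$ are initial.
\end{definition}

\subsection{Soundness and Completeness of Non-Wellfounded Proofs}\label{sec:sc}

The two theorems below are proved in~\cite{LZfull}. We need them only for
Corollaries~\ref{cor:complete} and~\ref{cor:sound}, and include proofs so that
these too are self-contained.

\begin{theorem}[Soundness]\label{thm:sound}
An LNS with a non-wellfounded proof is valid.
\end{theorem}

\begin{proof}
Suppose that $\sts$ refutes the root of a proof. It refutes no initial LNS, and
whenever it refutes the conclusion of a rule it refutes a premise (for the
until-rules, by unfolding). Follow refuted premises, taking the left one when
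possible. The resulting branch is infinite, hence progressing. By
Lemma~\ref{lem:focus}, it has a suffix on which a fixed formula $A\U B$ is in
focus, starts at some position $i$, and makes a progress step from every
position $j\ge i$. At that step the conclusion is refuted and the left premise
is not, so $B$ fails at $j$. Hence $A\U B$ fails at $i$, although it occurs at
position $i$ in an antecedent of a refuted LNS. This is a contradiction.
\end{proof}

For completeness we extract a counter-model from a failed branch, as
in~\cite{LZ}. Choosing the focus fairly lets us work with a single derivation,
in place of a search tree that branches over all choices of focus.

\begin{theorem}[Completeness]\label{thm:complete}
Every valid LNS has a non-wellfounded proof with the SRP.
\end{theorem}

\begin{proof}
The \emph{front} of an LNS is the least position that contains a complex
formula. We build a derivation $\pi$ of a valid LNS $\cG$ from succinct
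instances. A node that is initial or has no complex formula is a leaf. At any
other node we proceed as follows.
\begin{itemize}
\item[(a)] If the node is unfocused and its antecedents contain until-formulae,
select one of these that has been selected least often on the path so far, and
apply $\af$ to an occurrence of it.
\item[(b)] Otherwise, apply a logical rule to a complex formula at the front.
\end{itemize}
The front never decreases. Clause~(b) lowers the total size of the formulae at
that position, while~(a) preserves it and is never used twice in a row. So the
front tends to infinity on each infinite branch. Consider a step on such a
branch at which the front increases from a value $k\ge\size{\cG}$. Components
are only ever added immediately after the front, so the premise has length at
most $k+2$. Its front is at least $k+1$ and it is not a leaf, so it is
saturated. Thus $\pi$ has the SRP.

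Suppose that $\pi$ is not a proof. Then some branch $\branch$ ends in a
non-initial leaf, or is infinite and not progressing. Let $\Gamma_i$ and
$\Delta_i$ collect the formulae, without annotations, that occur anywhere on
$\branch$ in the antecedent and the consequent at position $i$. Atoms and $\bot$
are never removed and no node of $\branch$ is initial, so $\bot\notin\Gamma_i$
and no atom lies in $\Gamma_i\cap\Delta_i$. Each complex formula in $\Gamma_i$
or $\Delta_i$ eventually disappears from that place, and so is principal there
in a logical rule on $\branch$.

We claim that if $A\U B\in\Gamma_i$, then $B\in\Gamma_j$ for some $j\ge i$.
Suppose not. Then $\branch$ takes the right premise whenever $A\U B$ is
principal in $\UL_1$ or $\UL_2$ at a position $\ge i$. So $\branch$ is infinite,
and from some point on every node has $A\U B$ in an antecedent and has front
$\ge i$. If~(a) were used infinitely often, then $A\U B$, being always among the
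finitely many candidates, would be selected after that point. It would then stay
in focus forever, and~(a) would not be used again. Hence~(a) is used finitely
often, and so almost all nodes of $\branch$ are focused. The position of the
focus is at least the front and so tends to infinity. By Lemma~\ref{lem:focus},
$\branch$ is progressing, a contradiction.

Put $\sigma_i:=\Gamma_i\cap\atm$. We show by induction on formulae that members
of $\Gamma_i$ hold at $i$ and members of $\Delta_i$ fail at $i$. For atoms,
$\bot$, $\to$ and $\X$ this is immediate from the facts above and the rules. If
$A\U B\in\Gamma_i$, take the least $j\ge i$ with $B\in\Gamma_j$. For
$n=i,\ldots,j-1$ in turn, the right premise gives $A\in\Gamma_n$ and
$A\U B\in\Gamma_{n+1}$, so $A\U B$ holds at $i$. For the remaining case, note
that $A\U B\in\Delta_n$ implies $B\in\Delta_n$, and also $A\in\Delta_n$ or
$A\U B\in\Delta_{n+1}$. So if $A\U B\in\Delta_i$, then $B$ fails at all
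$n\ge i$ up to and including the first one with $A\in\Delta_n$, or at all
$n\ge i$ if there is none. Hence $A\U B$ fails at $i$. It follows that $\sts$
refutes $\cG$, contrary to validity.
\end{proof}

\section{Correspondence between Non-Wellfounded and Cyclic Proofs}
\label{sec:correspondence}

For a node $x$ of a derivation, consider the path from the root to $x$,
endpoints included. Let
\[
\unf(x):=\text{the number of its unfocused nodes},\qquad
\prog(x):=\text{the number of its progress steps}.
\]
Both counts are non-decreasing along a branch. By definition, \emph{an infinite
branch is progressing iff $\unf$ is bounded on it and $\prog$ is unbounded on
it.}

\subsection{From Non-Wellfounded Proofs to Cyclic Proofs}

\begin{theorem}\label{thm:prune}
Every non-wellfounded proof of $\cG$ with the SRP can be pruned to a cyclic
proof of $\cG$.
\end{theorem}

\begin{proof}
Let $\pi$ be such a proof. We first find a cycle on any given infinite branch.
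Pass to a suffix with a continuous focus trace. By the SRP, $\prog$ is unbounded
on the saturated nodes of this suffix. Their end components consist of annotated
subformulae of formulae in $\cG$, so only finitely many end components occur.
Hence two of these nodes, $x$ and $y$, have the same end component and satisfy
$\prog(x)<\prog(y)$. This gives (C1)--(C3). In a saturated node the focus can
only lie in the end component, so Lemma~\ref{lem:focus} yields
$\size{y}-\size{x}=\prog(y)-\prog(x)>0$, which is (C4).

Call $y$ a \emph{repeat} if $(x,y)$ is a cycle for some $x$, and delete all
nodes that lie strictly above a repeat. The remaining derivation has no infinite
branch, so it is finite by K\H{o}nig's lemma. Take its repeats as buds, and for
each bud $y$ choose $c(y)$ such that $(c(y),y)$ is a cycle. Every other leaf is
a leaf of $\pi$ and hence initial.
\end{proof}

Together with Theorem~\ref{thm:complete}, this gives the following.

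\begin{corollary}\label{cor:complete}
Every valid LNS has a cyclic proof.
\end{corollary}

\subsection{From Cyclic Proofs to Non-Wellfounded Proofs}

\begin{definition}
A component is \emph{inert} if it contains no complex formula and is not itself
an initial LNS. The \emph{core} of an LNS $\cG$, written $\core(\cG)$, is the
result of deleting the longest prefix of $\cG$ that consists of inert interior
components.
\end{definition}

If $\cP$ is a list of inert components and $\cK$ is an LNS, then $\cP\sep\cK$ is
an LNS with the same core as $\cK$, since $\cP$ contains no formula in focus. An
LNS is focused iff its core is. It is saturated iff its core is a single
non-initial component, which is then its end component. In particular, by (C1),
a bud has the same core as its companion.

\begin{example}
In the cyclic proof of~\cite[Figure~2]{LZ}, the companion is
$p\U q^{\af}\vdash p\U q$ and the bud is
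$p\vdash q\sep p\U q^{\af}\vdash p\U q$. The component $p\vdash q$ is inert, so
both have the core $p\U q^{\af}\vdash p\U q$. In the unraveling defined below,
each passage through the cycle adds one more copy of $p\vdash q$ and returns to
this core.
\end{example}

\begin{lemma}[Replay]\label{lem:replay}
Suppose that $\core(\cG)=\core(\cH)$, and consider a rule instance with
conclusion $\cG$ and premises $\cG_1,\ldots,\cG_k$, where $k\ge0$. There is an
instance of the same rule, with the same annotated principal formula, that has
conclusion $\cH$ and premises $\cH_1,\ldots,\cH_k$ with
$\core(\cH_i)=\core(\cG_i)$ for all $i$.
\end{lemma}

\begin{proof}
Write $\cG=\cP\sep\cK$ and $\cH=\cQ\sep\cK$, where $\cK$ is the common core. A
principal component is never inert, so $\cP$ is a prefix of the left context of
the instance. Every rule allows an arbitrary left context and copies it
unchanged into its premises. Hence $\cG_i=\cP\sep\cK_i$ for some LNS $\cK_i$,
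and replacing $\cP$ by $\cQ$ gives an instance with conclusion $\cH$ and
premises $\cH_i:=\cQ\sep\cK_i$. Both $\cG_i$ and $\cH_i$ have the core of
$\cK_i$.
\end{proof}

\begin{theorem}\label{thm:unravel}
Every cyclic proof of $\cG$ can be unraveled into a non-wellfounded proof of
$\cG$ with the SRP.
\end{theorem}

\begin{proof}
Let $(\pi,L,c)$ be a cyclic proof of $\cG$. For a node $v$ of $\pi$, put
$\hat v:=c(v)$ if $v\in L$, and $\hat v:=v$ otherwise. Companions are not
leaves, so $\hat v$ is never a bud and is therefore the conclusion of a rule
instance in $\pi$. Let $[v\in L]$ be $1$ if $v\in L$ and $0$ otherwise.
Conditions (C1), (C2) and (C3) give, respectively,
\begin{equation}\label{eq:jump}
\core(v)=\core(\hat v),\qquad
\unf(v)=\unf(\hat v),\qquad
\prog(v)\ge\prog(\hat v)+[v\in L].
\end{equation}

We build a derivation $\pi_\omega$ level by level, and assign to each of its
nodes an \emph{origin}, which is a node of $\pi$ with the same core. The root is
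$\cG$, and its origin is the root of $\pi$. If $x$ has origin $v$, then
$\core(x)=\core(\hat v)$, so Lemma~\ref{lem:replay} lets us replay at $x$ the
rule instance at $\hat v$. The resulting premises are the children of $x$, and
their origins are the corresponding children of $\hat v$. A node is a leaf only
if the replayed rule has no premises, so all leaves of $\pi_\omega$ are initial.

Let $x_0,x_1,\ldots$ be an infinite branch of $\pi_\omega$, with origins
$v_0,v_1,\ldots$\,. Each $v_{n+1}$ is a child of $\hat v_n$. As $\pi$ is a
finite tree, infinitely many $v_n$ must be buds. For each such $n$, the node
$x_n$ has the core of a saturated node and is therefore saturated. This proves
the SRP.

The node $x_{n+1}$ is focused iff $v_{n+1}$ is, and the step from $x_n$ to
$x_{n+1}$ is a progress step iff the step from $\hat v_n$ to $v_{n+1}$ is.
Using~\eqref{eq:jump}, we obtain
\begin{align*}
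\unf(x_{n+1})-\unf(x_n)
 &=\unf(v_{n+1})-\unf(\hat v_n)
  =\unf(v_{n+1})-\unf(v_n),\\
\prog(x_{n+1})-\prog(x_n)
 &=\prog(v_{n+1})-\prog(\hat v_n)
  \ge\prog(v_{n+1})-\prog(v_n)+[v_n\in L].
\end{align*}
The two counts agree at the roots $x_0$ and $v_0$, so summing gives
\begin{equation}\label{eq:count}
\unf(x_n)=\unf(v_n),\qquad
\prog(x_n)\ge\prog(v_n)+\sum_{m<n}[v_m\in L].
\end{equation}
Thus $\unf$ is bounded on the branch, because $\pi$ is finite, and $\prog$ is
unbounded on it, because infinitely many $v_m$ are buds. The branch is therefore
progressing.
\end{proof}

Together with Theorem~\ref{thm:sound}, this gives the following.

\begin{corollary}\label{cor:sound}
An LNS with a cyclic proof is valid.
\end{corollary}

\begin{remark}
The proof also gives uniform bounds. Let $h$ be the number of nodes on a longest
branch of $\pi$. Among any $h$ consecutive origins $v_n$ there is a bud. Hence,
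on an infinite branch of $\pi_\omega$, any $h$ consecutive nodes include a
saturated one. By~\eqref{eq:count}, at most $h$ nodes of the branch are
unfocused, and its first $n$ steps include at least $\lfloor n/h\rfloor$
progress steps.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The proof of unraveling has two independent parts. Lemma~\ref{lem:replay} is the
only one that concerns the shape of sequents. It relies on the fact that no rule
affects a component to the left of the principal one, so a calculus with past
operators would need a different notion of core. The count~\eqref{eq:count} uses
only that every cycle is focused throughout and contains a progress step. It
does not matter how the cycles overlap, which is why no order on buds is
required. It would be interesting to know whether a similar count can handle
nested sequent calculi such as those of~\cite{Lyo26}, where a bud repeats its
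companion only up to a homomorphism.

\end{document}
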